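# Minimax Rates for Relaxed Wasserstein Distances with Steep Bregman Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed Wasserstein (RW) distances are optimal transport costs built on a Bregman divergence. Existing moment estimates for them grow linearly with a Lipschitz constant, which is very large for costs such as Itakura–Saito. We determine how far this dependence can be improved in every dimension $d\ge5$. Normalize the cost so that a point mass estimates every distribution with loss at most 1, and let $M$ bound the cost. For general potentials, the worst-case minimax risk from $n$ samples has order $\min\{1,M^{1-1/d}n^{-2/d}\}$. For separable potentials, it depends only on $R=\log M$. As $R$ grows, it passes through the orders $Rn^{-2/d}$, $n^{-1/d}$, $(R/n)^{1/(d-2)}$ and $1$. All bounds match up to constants depending only on $d$. The Itakura–Saito cost is extremal in all four regimes, and for it the empirical distribution needs exponentially more samples than the best estimator.

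## 1. Introduction

Optimal transport has been a standard loss for generative models since Wasserstein GANs [1]. Guo, Hong, Lin and Yang [2] replaced the Euclidean ground cost by a Bregman cost $B_\phi$ and called the result a *Relaxed Wasserstein* distance. Their sampling guarantee is the moment estimate $\mathbf E[RW_\phi(\hat\mu_n,\mu)]\le cn^{-1/d}$ for the empirical distribution [2, Proposition 2]. It rests on the inequality $B_\phi(x,y)\le L\|x-y\|$, so $c$ scales as $LD_{\mathcal X}$, where $D_{\mathcal X}$ is the diameter of the domain. For the Itakura–Saito cost on $[\delta,1]^d$, this is of order $1/\delta$.

Later work improves the exponent but keeps this constant. Bregman transport reduces to quadratic transport after a change of variables [3, 4]. The known rates for empirical quadratic transport [5, 6, 7] then give the order $LD_{\mathcal X}n^{-2/d}$ for $d\ge5$, which is the best general bound we know of. For ordinary Wasserstein distances in high dimension, the empirical distribution is essentially minimax optimal [8], so one might expect no further gain.

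In this paper, we find the exact joint dependence on the sample size and on the steepness $M\le LD_{\mathcal X}$ of a normalized cost. First, for general potentials the factor $M$ can be reduced to $M^{1-1/d}$ and no further. Second, for separable potentials it can be reduced to $\log M$, and we identify all four regimes of the risk. In particular, the rate $n^{-1/d}$ of [2] is attainable with a constant free of $M$ exactly when $\log M=O(n^{2/d})$. Finally, we apply the results to the Itakura–Saito and Kullback–Leibler (KL) costs.

We use several earlier ideas: multiscale matching [9, 10], Minty's map $x+\nabla\phi(x)$ [11], dyadic code-length penalties [12], and the change of measure behind constrained risk inequalities [13]. Estimators that are stochastically dominated by the truth were used for product distributions in [14]. Monotone matchings of uniform samples were studied in [15, 16].

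**Organization.** Section 2 sets up the problem. Section 3 states and proves the two theorems. Section 4 treats examples, and Section 5 concludes.

**Notations.** We write $\|\cdot\|$, $|\cdot|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$ and maximum norms. Vectors are ordered coordinatewise. A set $U$ is an *upper set* if $x\in U$ and $y\ge x$ imply $y\in U$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $d$.

## 2. Relaxed Wasserstein distances and minimax risk

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\phi$ be strictly convex and continuously differentiable on $\mathcal X$. Following [2], put
$$B_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle,\qquad RW_\phi(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int B_\phi\,d\pi,$$
where $\Pi(\mu,\nu)$ is the set of couplings. We study
$$\mathcal E_n(\phi)=\inf_{\hat\nu}\ \sup_{\mu\in\mathcal P(\mathcal X)}\mathbf E[RW_\phi(\mu,\hat\nu)],$$
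where $\hat\nu$ is any distribution on $\mathcal X$ computed from $n$ independent samples of $\mu$. The arguments are ordered as in the training objective of [2]. Remark 2 covers the other order.

For $M\ge8$, let $\mathcal C(M)$ consist of the potentials $\phi$, with their domains, for which some *center* $o\in\mathcal X$ satisfies
$$B_\phi(x,o)\le1\quad\text{and}\quad B_\phi(x,y)\le M\qquad\text{for all }x,y\in\mathcal X.$$
Let $\mathcal S(M)\subset\mathcal C(M)$ consist of the *separable* ones, for which $\mathcal X$ is a box and $\phi(x)=\sum_i\psi_i(x_i)$.

**Remark 1.** The first condition only fixes the scale: the estimator $\delta_o$ has loss at most 1. The second holds whenever $M\ge LD_{\mathcal X}$. Both extremal potentials below admit $LD_{\mathcal X}\le2M$, so our bounds are also sharp in terms of the constant in [2].

We use three published results.

* **(F1)** [9, Theorem 1]. If $d\ge5$ and $P$ is supported in a cube of side $h$, its empirical distribution from $m\ge1$ samples satisfies $\mathbf E[W_2^2(P,P_m)]\lesssim h^2m^{-2/d}$.
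* **(F2)** [17, Theorem 4.1.1]. Let $X=(X_1,\dots,X_n)$ have independent coordinates in a finite set, and let $\Pr(X\in G)\ge1/2$. There is $T=T(X)\ge0$ with $\mathbf E[e^T]\le2$ such that, for every $\alpha\in[0,\infty)^n$, some $X'\in G$ satisfies $\sum_{i:X_i\ne X_i'}\alpha_i\le2\sqrt T\|\alpha\|$.
* **(F3)** [18]. If two distributions on a finite partially ordered set satisfy $\nu(U)\le P(U)$ for all upper sets, there are $Y\sim\nu$ and $V\sim P$ with $Y\le V$.

## 3. Main Results

In this section, $d\ge5$, $n\ge1$ and $M\ge8$. We begin with general potentials.

**Theorem 3.1.** *We have*
$$\sup_{\phi\in\mathcal C(M)}\mathcal E_n(\phi)\asymp\min\{1,\ M^{1-1/d}n^{-2/d}\}.$$
*The lower bound holds for $\phi(x)=\|x\|^{M/2}$ on the unit ball.*

The proof needs two lemmas.

**Lemma 3.2.** *Suppose that $\lambda\in\mathcal P(\mathcal X)$ satisfies $\lambda\{x:B_\phi(x,y)\le\varepsilon\}\le1/(4n)$ for every $y$. Then $\mathcal E_n(\phi)\ge\varepsilon/4$.*

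*Proof.* Draw $Z_1,\dots,Z_{2n}$ independently from $\lambda$, and let $\mu$ be their empirical distribution. Sample from $\mu$ by drawing $n$ indices, and let $I$ be the first $n$ indices that were not drawn. The points $(Z_i)_{i\in I}$ are independent of $\hat\nu$. Hence the set $A=\bigcup_{i\in I}\{y:B_\phi(Z_i,y)\le\varepsilon\}$ satisfies $\mathbf E[\hat\nu(A)]\le1/4$. These points carry mass at least $1/2$, so $RW_\phi(\mu,\hat\nu)\ge\varepsilon(1/2-\hat\nu(A))$. Take expectations. ∎

**Lemma 3.3.** *Let $\phi\in\mathcal C(M)$ and $N=M^{(d-1)/2}$, and let $j_1$ be the least integer with $4^{j_1}\ge M$. There are finite Borel partitions $\mathcal Q_j$ of $\mathcal X$, for integers $j\le j_1$, such that $\mathcal Q_j$ refines $\mathcal Q_{j+1}$, $\mathcal Q_{j_1}=\{\mathcal X\}$, and $B_\phi\lesssim4^j$ within each cell of $\mathcal Q_j$. Moreover,*
$$|\mathcal Q_j|\lesssim N2^{-jd}\quad(j\le0),\qquad\sum_{j=0}^{j_1}4^j|\mathcal Q_j|\lesssim N.$$

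*Proof.* Affine changes of coordinates and the addition of affine functions to $\phi$ preserve the cost. So assume that $o=0$ and $\phi(x)=B_\phi(x,0)\in[0,1]$. Choose $d$ points of $\mathcal X$ with the largest absolute determinant, and use them as the basis $e_1,\dots,e_d$. By Cramer's rule, $\mathcal X\subset[-1,1]^d$. The identity
$$\partial_i\phi(y)=B_\phi(0,y)-B_\phi(e_i,y)+\phi(e_i)$$
shows that $a(x):=\|\nabla\phi(x)\|_\infty\le M+1$.

We divide $\mathcal X$ into pieces. On each we construct a map $\Psi$ with $B_\phi(x,y)\le\|\Psi(x)-\Psi(y)\|^2$.

The first piece is $\{a<1\}$. There we take $\Psi(x)=x+\nabla\phi(x)\in[-2,2]^d$. This works because $B_\phi(x,y)\le\langle x-y,\nabla\phi(x)-\nabla\phi(y)\rangle$ and $st\le(s+t)^2/4$.

Classify the remaining points by the power of two $\Lambda$ with $\Lambda\le a<2\Lambda$, the first index $i$ with $|\partial_i\phi|=a$, and the sign of $\partial_i\phi$. Put $v=\nabla\phi/a$. On each piece $v_i$ is constant, and therefore
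$$\frac{\Lambda B_\phi(x,y)}{a(y)}+\frac{\Lambda B_\phi(y,x)}{a(x)}=(\phi(x)-\phi(y))\Big(\frac\Lambda{a(y)}-\frac\Lambda{a(x)}\Big)+\Lambda\sum_{k\ne i}(x_k-y_k)(v_k(x)-v_k(y)).$$
The left side is at least $B_\phi(x,y)/2$. The right side is at most $\|\Psi(x)-\Psi(y)\|^2/4$, where
$$\Psi(x)=\Big(\phi(x)-\frac\Lambda{a(x)},\ \sqrt\Lambda\,(x_k+v_k(x))_{k\ne i}\Big)\in[-1,1]\times[-2\sqrt\Lambda,2\sqrt\Lambda]^{d-1}.$$

For $j<j_1$, obtain $\mathcal Q_j$ by cutting each piece into the preimages under $\Psi$ of dyadic cubes of side $2^j$. Then
$$|\mathcal Q_j|\lesssim(1+2^{-j})\sum_{\Lambda\le M+1}(1+2^{-j}\sqrt\Lambda)^{d-1}.$$
This is $\lesssim N2^{-jd}$ for $j\le0$, and $\lesssim\log M+N2^{-j(d-1)}$ for $j\ge0$. Since $M\log M\le N$, the claims follow. ∎

**Proof of Theorem 3.1.** *Upper bound.* If $n\le N$, use $\delta_o$. Otherwise put $\gamma=\sqrt{N/n}$ and
$$\hat\nu=(1-\gamma)\hat\mu_n+\gamma\delta_o.$$
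Choose $j_0\le0$ with $2^{j_0}\asymp(N/n)^{1/d}$. For $j=j_0,\dots,j_1$ in turn, match as much of the remaining mass of $(1-\gamma)\hat\mu_n$ and $\mu$ as possible within each cell of $\mathcal Q_j$. After step $j$, the unmatched mass of the former is
$$D_j=\sum_{Q\in\mathcal Q_j}\big((1-\gamma)\hat\mu_n(Q)-\mu(Q)\big)_+.$$
At the end, send the remaining mass $\gamma$ of $\mu$ to $o$. Thus
$$RW_\phi(\mu,\hat\nu)\lesssim\gamma+4^{j_0}+\sum_{j=j_0}^{j_1-1}4^jD_j.$$

Cauchy–Schwarz gives $\mathbf E[D_j]\le\sqrt{|\mathcal Q_j|/n}$. The inequality $(z-b)_+\le z^2/(4b)$, with $b=\gamma\mu(Q)$, also gives $\mathbf E[D_j]\le|\mathcal Q_j|/(4\gamma n)$. Use the first bound for $j\le0$ and the second for $j>0$. Since $d>4$,
$$\mathbf E[RW_\phi(\mu,\hat\nu)]\lesssim\gamma+(N/n)^{2/d}+\frac N{\gamma n}\lesssim(N/n)^{2/d}=M^{1-1/d}n^{-2/d}.$$

*Lower bound.* Put $q=M/4\ge2$ and $\phi(x)=\|x\|^{2q}$. On the unit ball, $B_\phi(x,0)\le1$ and $B_\phi\le4q$, so $\phi\in\mathcal C(M)$. Let $\lambda$ be rotation invariant, with $\|x\|^2$ uniform on $[1-1/q,1]$.

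Suppose that $x,x'$ lie in the support of $\lambda$ and that $B_\phi(x,y),B_\phi(x',y)\le\varepsilon\le1/8$. Write $s=\|x\|^2$ and $s'=\|x'\|^2$. The midpoint of $x,x'$ has squared norm $(s+s')/2-\|x-x'\|^2/4$. On $[1-1/q,1]$, the function $s^q$ is at least $1/4$ and its second derivative is at least $q^2/8$. Hence
$$2\varepsilon\ge\phi(x)+\phi(x')-2\phi\Big(\frac{x+x'}2\Big)\ge\frac{q^2(s-s')^2}{32}+\frac{1-e^{-q\|x-x'\|^2/4}}2.$$
It follows that $|s-s'|\lesssim\sqrt\varepsilon/q$ and $\|x-x'\|\lesssim\sqrt{\varepsilon/q}$. Therefore
$$\lambda\{x:B_\phi(x,y)\le\varepsilon\}\lesssim\varepsilon^{d/2}q^{-(d-1)/2}.$$
Apply Lemma 3.2 with $\varepsilon$ a small multiple of $\min\{1,q^{1-1/d}n^{-2/d}\}$. ∎

For separable potentials, the dependence on $M$ is exponentially weaker.

**Theorem 3.4.** *Let $R=\log M$. Then*
$$\sup_{\phi\in\mathcal S(M)}\mathcal E_n(\phi)\asymp\rho(n,R):=\begin{cases}Rn^{-2/d},&R\le n^{1/d},\\ n^{-1/d},&n^{1/d}\le R\le n^{2/d},\\ (R/n)^{1/(d-2)},&n^{2/d}\le R\le n,\\ 1,&n\le R.\end{cases}$$
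*For every $n$, the lower bound holds for the Itakura–Saito potential $\phi(x)=-(dR)^{-1}\sum_i\log x_i$ on $[e^{-R},1]^d$.*

**Proof of the lower bound.** Use the coordinates $-\log(x)/R\in[0,1]^d$. The cost from a true point $a$ to an estimated point $a'$ becomes
$$\frac1d\sum_i\chi(a_i'-a_i),\qquad\chi(s)=\frac{e^{Rs}-Rs-1}R.$$
Thus $\phi\in\mathcal S(M)$, with center $a'=0$. Also $\chi(s)\ge\chi(-|s|)\gtrsim\min\{Rs^2,|s|\}$.

Apply Lemma 3.2 with $\lambda$ uniform on the cube and $\varepsilon=\chi(-s)/d$, where $s=(4n)^{-1/d}/2$. This gives
$$\mathcal E_n(\phi)\gtrsim\min\{Rn^{-2/d},n^{-1/d}\}.$$
It settles the first two regimes, and all regimes when $n$ is bounded in terms of $d$.

Now let $n$ be large and $R\ge n^{2/d}$. Put
$$m=\big\lceil3d\max\{1,n/R\}^{1/(d-2)}\big\rceil,\qquad S=m^{d-1},\qquad b=\frac1{3dm}.$$
Then $b\asymp\rho(n,R)$, $n/S\le Rb$, and $Rb\gtrsim\sqrt R$. Consider the $S$ points
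$$a_z=\Big(\frac zm,\ 1-\frac{|z|_1}{dm}\Big),\qquad z\in\{0,\dots,m-1\}^{d-1}.$$
Each exceeds every other one, and the origin, by at least $3b$ in some coordinate. Let $\mu_*$ be uniform on them. Given an estimator, let $E_z$ be the event
$$\hat\nu\{a:\|a-a_z\|_\infty\le b\}\ge\frac3{4S}.$$

Suppose first that every $E_z$ has probability below $1/2$ under $\mu_*$. When $E_z$ fails, mass at least $1/(4S)$ travels farther than $b$ from $a_z$. The risk at $\mu_*$ is then at least $\chi(-b)/(8d)\gtrsim b$.

Otherwise, fix $z$ for which $E_z$ has probability at least $1/2$. Obtain $\mu_z$ from $\mu_*$ by moving half of the atom at $a_z$ to the origin. Then $\int(d\mu_*/d\mu_z)^2d\mu_z=1+1/S$. By Cauchy–Schwarz, the probability of $E_z$ under $\mu_z$ is at least
$$\tfrac14(1+1/S)^{-n}\ge\tfrac14e^{-Rb}.$$
On $E_z$, at least $1/(4S)$ of the estimated mass near $a_z$ is matched to other atoms of $\mu_z$, at unit cost at least $\chi(2b)/d$. The risk at $\mu_z$ is therefore at least
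$$\frac{e^{-Rb}\chi(2b)}{16dS}\gtrsim\frac{e^{Rb}}{RS}\gtrsim1.$$
The last step uses $Rb\gtrsim\sqrt R$ and $S\lesssim n^2\le R^d$. ∎

The upper bound needs three lemmas. The first gives coordinates in which errors toward the center are cheap.

**Lemma 3.5.** *Let $\phi\in\mathcal S(M)$, and cut $\mathcal X$ into at most $2^d$ closed boxes with vertex $o$. Each has a homeomorphism $u$ onto a box $\prod_i[0,b_i]\subset[0,1)^d$ such that, for $x,y$ in it,*
$$B_\phi(x,y)\le4|u(x)-u(y)|_1\exp\Big(8R\max_i(u_i(y)-u_i(x))_+\Big),\tag{1}$$
$$B_\phi(x,y)\lesssim R\|u(x)-u(y)\|^2\qquad\text{if }\|u(x)-u(y)\|_\infty\le2/R.\tag{2}$$

*Proof.* Work in one coordinate. After affine changes, the interval is $[0,1]$, the center is 0, and $\psi(0)=\psi'(0)=0$. Then $\psi\le1$ and $\psi'(1)=B_\psi(0,1)+\psi(1)\le M+1$. Define
$$u(s)=\frac14\Big(s+\psi(s)+\frac{\log(1+\psi'(s))}{2R}\Big)\in[0,3/4].$$
Let $s<t$ and $\delta=u(t)-u(s)$. Then $B_\psi(t,s)\le\psi(t)-\psi(s)\le4\delta$. Moreover,
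$$B_\psi(s,t)+B_\psi(t,s)=(1+\psi'(s))(t-s)\Big(\frac{1+\psi'(t)}{1+\psi'(s)}-1\Big)\le4\delta(e^{8R\delta}-1).$$
Summing over coordinates proves both claims. ∎

Let $J\ge0$ be the largest integer with $2^J\le\min\{R,n^{1/d}\}$, and put
$$h=2^{-J},\qquad\Gamma=\{0,h,\dots,1-h\}^d,\qquad\varepsilon_J=2^{J(d/2-1)}/\sqrt n.$$
Adjoin a least element $\bot$ to $\Gamma$. Put $\omega(x)=1+|x|_1$ on $\Gamma$ and $\omega(\bot)=0$.

For $0\le j\le J$, a *cube of level $j$* is the intersection of $\Gamma$ with a half-open dyadic subcube of $[0,1)^d$ of side $2^{-j}$. Write $Q^-$ and $Q^+$ for its least and greatest points, and $Q_j(x)$ for the cube of level $j$ containing $x$. Translation by $2^{-j}(1,\dots,1)$ groups these cubes into at most $d2^{j(d-1)}$ *diagonals*. Consecutive cubes $Q,Q'$ on a diagonal satisfy $Q^+\le Q'^-$.

Let $P$ be a distribution on $\Gamma\cup\{\bot\}$, and let $P_n$ be its empirical distribution.

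**Lemma 3.6.** *From $P_n$ one can compute a distribution $\nu_*$ on $\Gamma\cup\{\bot\}$ with $\int\omega\,d(P_n-\nu_*)\lesssim\varepsilon_J$ and the following property. There is a random variable $T\ge0$ with $\mathbf E[e^T]\le2$ such that, for all upper sets $U\subset\Gamma$,*
$$\nu_*(U)\le P_n(U),\qquad\nu_*(U)-3\sqrt{T\nu_*(U)/n}\le P(U).\tag{3}$$

*Proof.* A set $D\subset\Gamma$ *splits* a cube if the cube meets both $D$ and its complement. A set that splits $k\ge1$ cubes is determined by labeling the children of those cubes, in breadth-first order, as inside, outside or split. So there are at most $3^{2^dk}$ such sets. For a set splitting $k\ge0$ cubes, put $\kappa(D)=2^{d+1}(1+k)$. Then $\sum_De^{-\kappa(D)}\le1/2$.

Define
$$\ell(U)=\sup\sum_i\Big((1-\gamma_i)P_n(D_i)-\frac{\kappa(D_i)}{\gamma_in}\Big).\tag{4}$$
The supremum is over finite, possibly empty, families of disjoint sets $D_i\subset U$ and numbers $\gamma_i\in(0,1]$. Clearly $0\le\ell(U)\le P_n(U)$. Let $\nu_*$ maximize $\int\omega\,d\nu$ over nonnegative measures on $\Gamma$ satisfying $\nu(U)\le\ell(U)$ for all upper sets. Put its missing mass at $\bot$.

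**Proving (3).** For $a\ge p$, the binary relative entropy of $a$ with respect to $p$ is at least $(a-p)^2/(2a)$. By Chernoff's bound and a union bound, the set $G$ of samples satisfying
$$P(D)\ge P_n(D)-\sqrt{2\kappa(D)P_n(D)/n}\qquad\text{for all }D$$
has probability at least $1/2$. For these samples, $P(D)\ge(1-\gamma)P_n(D)-\kappa(D)/(2\gamma n)$ for every $\gamma>0$. Take $T$ from (F2), and put $\tau=\sqrt{T/n}$.

Consider a family in (4) with value $l\ge0$. Put $w=\sum_i(1-\gamma_i)\mathbf 1_{D_i}$ and $p=\sum_i\kappa(D_i)/(2\gamma_in)$. Then $0\le w\le1$ and $\int w\,dP_n=l+2p$. Apply (F2) with $\alpha_i=w(X_i)$. Some sample in $G$ has $w$-average at least $l+2p-2\tau\sqrt{l+2p}$. Hence
$$P(U)\ge l+p-2\tau\sqrt{l+2p}\ge l-2\tau\sqrt l-2\tau^2.$$
By continuity, this holds for $l=\ell(U)$. If $\nu_*(U)\le9\tau^2$, then (3) is trivial. Otherwise the last expression is at least $l-3\tau\sqrt l$, which increases for $l\ge9\tau^2$. Since $\ell(U)\ge\nu_*(U)$, this proves (3).

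**Bounding the optimum.** By linear programming duality, it suffices to prove
$$\sum_U\lambda_U\ell(U)\ge\int\omega\,dP_n-O(\varepsilon_J)\tag{5}$$
whenever $\lambda_U\ge0$ and $f=\sum_U\lambda_U\mathbf 1_U\ge\omega$ on $\Gamma$. The function $f$ is nondecreasing.

Let $r=\lfloor\log_2(J+1)\rfloor\le J$. Call a cube of level $r$ *low* if $f(Q^+)\le d+1$, *high* if $f(Q^-)>d+1$, and *mixed* otherwise. Each diagonal contains at most one mixed cube.

For $i\ge r$, let $N_i(U)$ count the cubes of level $i$ that lie in low cubes and are split by $U$. The upper sets splitting $Q$ have total weight $f(Q^+)-f(Q^-)$. Telescoping along diagonals gives
$$\sum_U\lambda_UN_i(U)\le d(d+1)2^{i(d-1)}.\tag{6}$$

Decompose each $U$ into its maximal cubes, and use the following family in (4).

* Each maximal cube $Q$ that has level at most $r$, or lies in a mixed cube, is used separately. By optimizing its parameter or omitting it, we obtain a contribution of at least $(1-\theta(Q))P_n(Q)$, where
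$$\theta(Q)=\min\Big\{1,\ 2\sqrt{\kappa(Q)/(nP_n(Q))}\Big\},\qquad\kappa(Q)\lesssim J+1.$$
* For each $j>r$, the maximal cubes of level $j$ inside low cubes form one set $D_j(U)$. If it is nonempty, it is used with $\gamma_j=\sqrt{2^{jd}/n}\le1$. Put $\theta(Q)=\gamma_j$ for all cubes of level $j$ inside low cubes.

Every cube split by $D_j(U)$ has level below $j$ and is split by $U$. It either lies in a low cube or is an ancestor of a low cube split by $U$. Thus, when $D_j(U)$ is nonempty,
$$\kappa(D_j(U))\lesssim(r+1)N_r(U)+\sum_{r\le i<j}N_i(U).$$
By (6), the $\lambda$-weighted sum of the penalties of these sets is
$$\lesssim\sum_{r<j\le J}\frac{(J+1)^d+2^{j(d-1)}}{\gamma_jn}\lesssim\varepsilon_J.$$

For $x\in\Gamma$, put $f_j=f(Q_j(x)^-)$ and $f_{-1}=0$. The upper sets in which $Q_j(x)$ is maximal have total weight $f_j-f_{j-1}$. The remaining contribution to (5) is therefore at least
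$$\int_\Gamma{\sum_j}'\big(1-\theta(Q_j(x))\big)(f_j-f_{j-1})\,dP_n(x),$$
where the prime omits $j>r$ when $x$ lies in a high cube.

Replace $f_j$ by $\min\{f_j,\omega(x)\}$, which can only reduce each increment. The retained increments now sum to $\omega(x)$, because $f_J\ge\omega(x)$ always and $f_r\ge\omega(x)$ in high cubes. Since $f_j\ge\omega(x)-d2^{-j}$, the $j$th increment is at most $2d\,2^{-j}$. The integral is thus at least
$$\int\omega\,dP_n-2d\sum_{j=0}^J2^{-j}A_j,\qquad A_j=\sum_Q\theta(Q)P_n(Q),$$
where the last sum is over the cubes of level $j$ for which $\theta$ was defined.

For $j\le r$, Cauchy–Schwarz gives $A_j\lesssim\sqrt{(J+1)^{d+1}/n}\lesssim\varepsilon_J$. For $j>r$, the low cubes contribute at most $\gamma_j$. The mixed cubes contain at most $d2^{jd-r}$ cubes of level $j$, so they contribute $\lesssim\sqrt{(J+1)2^{jd-r}/n}\lesssim\gamma_j$. Since $\sum_{j\le J}2^{-j}\gamma_j\lesssim\varepsilon_J$, (5) follows. ∎

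The variable $T$ is not observable. We protect against it at every scale: long displacements cost exponentially more, so they receive larger safety margins.

Put $K=64R$. For $x\in\Gamma$ in the support of $\nu_*$, $0\le k\le J$ and $t\ge0$, define
$$m_k(x)=\nu_*\{y:y\ge Q_k(x)^-\},\qquad g_k^t(x)=\min\Big\{1,\ 3\sqrt{\frac{\max\{t,K2^{-k}\}}{n\,m_k(x)}}\Big\}.$$
Given the sample, draw $x\sim\nu_*$ and an independent uniform $\xi\in(0,1)$. If $x=\bot$, put $Y^t=\bot$. Otherwise let $k$ be the least index with $\xi\le g_k^t(x)$, and put
$$Y^t=\begin{cases}\bot,&k=0,\\ Q_{k-1}(x)^-,&k\ge1,\\ x,&\text{there is no such }k.\end{cases}$$
Let $\nu^t$ be the law of $Y^t$, and put
$$\eta=\sum_{k=0}^J2^{-k}\min\Big\{1,\sqrt{R2^{k(d-2)}/n}\Big\}.$$

**Lemma 3.7.** *The following statements hold.*

(a) *$\nu^T(U)\le P(U)$ for every upper set $U\subset\Gamma$.*

(b) *$\int\omega\,d(\nu_*-\nu^t)\lesssim\eta+\sqrt t\,\varepsilon_J$ for all $t\ge0$.*

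(c) *$Y^T\le Y^0\le x$. If $Y^T\ne\bot$, then $\|Y^0-Y^T\|_\infty\le2T/K$. If $Y^T=\bot\ne Y^0$, then $T>K$.*

*Proof.* (a) If $Y^T\in U$, then $x\in U$. Let $Q_k(x)$ be maximal in $U$. We must have $\xi>g_k^T(x)$, since otherwise $Y^T$ is $\bot$ or the least point of a strict ancestor of that cube. Also $m_k(x)\le\nu_*(U)$. Hence
$$\nu^T(U)\le\big(\nu_*(U)-3\sqrt{T\nu_*(U)/n}\big)_+\le P(U).$$

(b) On a diagonal of level $k$, list the nonzero $\nu_*$-masses from the top as $a_1,a_2,\dots$. In the $i$th of these cubes, $m_k\ge a_1+\dots+a_i$. We have
$$\sum_i\frac{a_i}{\sqrt{a_1+\dots+a_i}}\le2\Big(\sum_ia_i\Big)^{1/2}.$$
Cauchy–Schwarz over the diagonals gives $\int_\Gamma m_k^{-1/2}d\nu_*\lesssim2^{k(d-1)/2}$. Selecting the index $k$ reduces $\omega$ by $O(2^{-k})$. Therefore
$$\int\omega\,d(\nu_*-\nu^t)\lesssim\sum_k2^{-k}\int_\Gamma g_k^t\,d\nu_*\lesssim\eta+\sqrt{t/n}\sum_{k\le J}2^{k(d-3)/2},$$
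which proves (b).

(c) The ordering follows from $g_k^T\ge g_k^0$. If $Y^T\ne Y^0$, the index $k$ selected for $Y^T$ satisfies $g_k^T(x)>g_k^0(x)$. Thus $K2^{-k}<T$. If $k=0$, this says that $T>K$. If $k\ge1$, both points lie in $Q_{k-1}(x)$, whose side is less than $2T/K$. ∎

We can now define the estimator. Assign points shared by several boxes of Lemma 3.5 to one of them by a fixed rule.

> **Algorithm 1.** For each box:
>
> 1. Label each point $x$ of the box by $u(x)$ rounded down to $\Gamma$. Label all other points by $\bot$. Let $P_n$ be the empirical distribution of the labels.
> 2. Compute $\nu_*$ and $\nu^0$.
> 3. For each $y\in\Gamma$ with $\nu^0(y)>0$, place mass $\nu^0(y)$ as follows. If $R\le n^{1/d}$ and some observations have label $y$, spread it equally over them. Otherwise put it at $u^{-1}(y)$.
>
> Put all remaining mass at $o$, and return the resulting distribution $\hat\nu$.

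By the first inequality in (3), every such $y$ lies below an observed label, so $u^{-1}(y)$ exists. The same inequality shows that the total mass placed in Step 3 is at most 1.

**Proof of the upper bound in Theorem 3.4.** If $R\ge n$, use $\delta_o$. Otherwise use Algorithm 1.

Fix the sample and a box, and let $P$ be the law of the label under $\mu$. By Lemma 3.7(a) and (F3), we can couple $(Y^T,Y^0)$ with $V\sim P$ so that $Y^T\le V$. Put
$$\Delta=\int\omega\,d(P-\nu^T)+\int\omega\,d(\nu^0-\nu^T).$$
Both terms are nonnegative. Lemmas 3.6 and 3.7 give
$$\Delta\lesssim\Big|\int\omega\,d(P-P_n)\Big|+(1+\sqrt T)\varepsilon_J+\eta.\tag{7}$$
Let $\bar T$ be the maximum of $T$ over the boxes, so that $\mathbf E[e^{\bar T}]\le2^{d+1}$.

On the event $Y^T\ne\bot$, match a point $x$, drawn from $\mu$ conditionally on having label $V$, with a point $y$ drawn according to Step 3 for the label $Y^0$. Do this in every box, and couple the leftover masses arbitrarily. The cost has three parts.

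*Leftover mass.* Each box leaves $\mu$-mass $\Pr(V\ne\bot=Y^T)\le\Delta$. If $\bar T\le K$, Lemma 3.7(c) shows that all leftover mass of $\hat\nu$ is at $o$, so the unit cost is at most 1. Otherwise the unit cost is at most $e^R\le e^{\bar T/4}$. This part costs at most $e^{\bar T/4}\sum\Delta$, with the sum taken over boxes.

*Different labels.* Suppose that $Y^T\ne\bot$ and $V\ne Y^0$. Then
$$|u(x)-u(y)|_1\le(d+1)|V-Y^0|_1\le(d+1)\big(\omega(V)+\omega(Y^0)-2\omega(Y^T)\big).$$
Also $u_i(y)-Y_i^0\le2/R$, because mass is spread only when $h<2/R$. Since $u(x)\ge V\ge Y^T$, Lemma 3.7(c) gives $u_i(y)-u_i(x)\le2/R+2T/K$. By (1), this part costs $\lesssim e^{\bar T/4}\sum\Delta$.

By (7), Cauchy–Schwarz and $n^{-1/2}\le\varepsilon_J$, these first two parts have expectation $\lesssim\varepsilon_J+\eta$.

*Equal labels.* If $R>n^{1/d}$, then $u(y)=V\le u(x)$. By (1), the cost is at most $4dh\lesssim n^{-1/d}$.

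If $R\le n^{1/d}$, couple $u(x)$ and $u(y)$ optimally for the squared Euclidean distance. Consider a label of probability $p>0$, observed $m$ times. Given $m$, these observations are independent samples from the corresponding conditional law. By (2) and (F1), the label contributes, in expectation,
$$\lesssim pRh^2\,\mathbf E[(1+m)^{-2/d}]\le pRh^2(np)^{-2/d}.$$
Here we used Jensen's inequality and $\mathbf E[(1+m)^{-1}]\le1/(np)$. There are at most $(2/h)^d$ labels over all boxes, so $\sum p^{1-2/d}\le4h^{-2}$. This part has expectation $\lesssim Rn^{-2/d}$.

It remains to bound $\varepsilon_J+\eta$. If $R\le n^{1/d}$, then
$$\varepsilon_J+\eta\lesssim R^{d/2-1}/\sqrt n\le Rn^{-2/d}.$$
If $R>n^{1/d}$, then $\varepsilon_J\le n^{-1/d}$. Split the sum defining $\eta$ at $2^{-k}=(R/n)^{1/(d-2)}$. Both parts are geometric because $d>4$, so $\eta\lesssim(R/n)^{1/(d-2)}$. In either case the total risk is $\lesssim\rho(n,R)$. ∎

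**Remark 2.** Both theorems hold for the loss $RW_\phi(\hat\nu,\mu)$ used in [2, Proposition 2], under the normalization $B_\phi(o,x)\le1$. Indeed, $B_\phi(y,x)=B_{\phi^*}(\nabla\phi(x),\nabla\phi(y))$, where $\phi^*$ is the convex conjugate. Conjugation preserves separability, and it sends the example of Theorem 3.1 to a potential on a ball. In general $\nabla\phi(\mathcal X)$ need not be convex. However, it has nonempty interior by invariance of domain, and the upper bound in Theorem 3.1 uses convexity only through nonnegativity of the cost.

## 4. Examples

**Itakura–Saito cost.** Let $\phi(x)=-\sum_i\log x_i$ on $[\delta,1]^d$, where $\delta\le1/8$, and put $R=\log(1/\delta)$. Theorem 3.4 determines its minimax risk for every sample size:
$$\mathcal E_n(\phi)\asymp R\,\rho(n,R).$$
Reducing the trivial risk $dR$ by a sufficiently large fixed factor therefore takes on the order of $\log(1/\delta)$ samples.

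The empirical distribution is much worse. Let $\mu$ give equal mass to $(\delta,\dots,\delta)$ and $(1,\dots,1)$. The positive part of the empirical excess at the first point has expectation of order $n^{-1/2}$, and each unit of it costs $\asymp1/\delta$. Hence $\mathbf E[RW_\phi(\mu,\hat\mu_n)]\gtrsim1/(\delta\sqrt n)$. The empirical distribution needs $n\gtrsim(\delta\log(1/\delta))^{-2}$ samples merely to match the trivial estimator.

**KL cost.** The experiments of [2] use $\phi(x)=\sum_ix_i\log x_i$. On $[\delta,1]^d$ with $\delta\le e^{-8}$, we have $\phi/d\in\mathcal S(\log(1/\delta))$, with center $(1,\dots,1)$. Since $\rho(n,R)\le Rn^{-2/d}$,
$$\mathcal E_n(\phi)\lesssim\log\log(1/\delta)\,n^{-2/d}.$$
The earlier bounds have the factor $\log(1/\delta)$. We do not claim that the double logarithm is necessary for this particular cost.

## 5. Conclusion

For $d\ge5$, the linear dependence of RW moment estimates on the steepness $M$ can be improved to exactly $M^{1-1/d}$ for general potentials. For separable potentials it becomes logarithmic, with four sharp regimes. Our constants depend on $d$, and we have not treated $d\le4$. The estimator of Theorem 3.1 is a simple mixture, whereas Algorithm 1 uses a linear program of exponential size. Finding an efficient version remains open.
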